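# Limits to Measuring Private Information in Cournot Oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aryal and Zincenko (2024) identify a linear Cournot model with independent bounded costs and an unobserved common cost shock, assuming that firms receive no signals about their rivals' costs. We study how far this assumption can be relaxed when equilibria are interior and signals about different firms are independent. First, for any number of firms, we construct two economies with bounded costs and exactly the same distribution of prices and outputs. Firms know almost nothing about their rivals' costs in one and almost everything in the other, and the welfare costs of private information differ by an arbitrarily large factor. Second, if there are at least three firms and all rivals of a firm see the same signal about it, then demand, costs and rivals' expectations are identified, with no parametric restriction on the distributions. Neither condition can be dropped. Third, in this identified case and under uniform bounds on the primitives, the minimax rate for estimating the welfare cost from $T$ markets is exactly $1/\log T$. The rate $T^{-1/2}$ is attainable when signals are assumed away.

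**JEL classification:** C14, C57, D43, D82, L13.

**Keywords:** Cournot Oligopoly, Information Structure, Identification, Minimax Rate.

## 1 Introduction

The welfare cost of private information in an oligopoly depends on how much firms already know about one another. Building on Vives (2002), Aryal and Zincenko (2024), henceforth AZ, recover demand and cost distributions from prices and outputs in a Cournot market. For crude oil, they put the effect of private information on deadweight loss at 16.3%. Their model treats every firm-specific cost shock that the econometrician cannot see as hidden from rivals too. Yet rivals may well hear of an outage or a new supply contract that never appears in the data.

There is some reason to hope that the data can replace this assumption. AZ show, in the discussion of their Lemma A.1, that their model and the complete-information model behave differently at the edge of the support. We ask whether bounded support can also reveal information structures between these extremes. We keep their model and let each firm receive signals about each rival's cost. Signals about different firms are independent, and equilibria are interior.

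Our main contribution is an example and a lower bound, each matched by a positive result.

The example (Theorem 1) applies to any number of firms and any slopes of demand and marginal cost. It consists of two economies that satisfy the distributional assumptions of AZ and generate exactly the same data. Each signal reveals less than a fraction $\varepsilon$ of the cost variance in the first economy, and more than $1-\varepsilon$ in the second. The welfare cost of private information in the second is less than $\varepsilon$ times that in the first. Any $\varepsilon>0$ is possible, while $\varepsilon=0$ is not (Proposition 1).

Identification is restored if there are at least three firms and signals are public (Theorem 2). Prices and outputs then determine the joint distribution of each firm's cost and its rivals' expectation of that cost. No cost shifter or variation in market structure is needed.

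The lower bound (Theorem 3) shows that this identification is statistically weak. Over a class with uniformly bounded primitives, no estimator of the welfare cost has worst-case error of smaller order than $1/\log T$, and an explicit estimator attains that order. The slopes remain estimable at rate $T^{-1/2}$.

Our article relates to two strands of research. The first studies identification in linear-quadratic-Gaussian games. Bergemann and Morris (2013) analyze what can be inferred when the information structure is unknown, and Bergemann, Heumann and Morris (2015) study the confounding of idiosyncratic and common shocks. Miyashita (2024) characterizes what the joint law of actions and the state reveals about information. With Gaussian shocks, observational equivalence is a matter of matching covariances, and it is easy to obtain in our model. Truncating the shocks destroys it, so Theorem 1 requires a different construction. The second strand studies discrete games with flexible information. Grieco (2014) estimates a parametric mixture of public and private shocks, Magnolfi and Roncoroni (2023) bound payoffs under weak informational assumptions, and Han, Kaido and Magnolfi (2024) test orderings of information structures. We know of no earlier result that gives the optimal rate for learning what oligopolists know.

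Our proofs borrow several ideas.

- Treating actions as signals follows Bergemann and Morris (2016).
- Separating common from individual shocks follows Kotlarski (1967) and Krasnokutskaya (2011). Their independence condition fails here, because public signals move all outputs.
- Using output differences as instruments is in the spirit of Gabaix and Koijen (2024).
- Reading a variance from the growth of a transform, with logarithmic rates, goes back to Matias (2002) and Butucea and Matias (2005) in deconvolution.
- Making a signed measure positive by convolution appears in Ruzsa and Székely (1983) and Pomatto, Strack and Tamuz (2020). We must do so with bounded support and small added variance, while preserving the equilibrium conditions.

Section 2 presents the model. Sections 3 and 4 treat identification and estimation. Section 5 discusses the scope of the results, and Section 6 concludes. Proofs are in Appendix A.

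**Notation.** Vectors are columns and are set in boldface. We write $\mathbf e_i$ for the $i$th unit vector, $\boldsymbol\iota$ for the vector of ones, and $y^+=\sum_i y_i$. The symbol $*$ denotes convolution, and $\operatorname{cov}(\nu)$ is the covariance matrix of a law $\nu$. A *fair sign* equals $\pm1$ with equal probabilities.

## 2 Model

There are $I\ge2$ firms. The econometrician observes the price $P$ and the outputs $\mathbf Q$ in $T$ independent and identically distributed markets. Inverse demand is $P=U-\beta Q^+$, and firm $i$ pays $(V_i+W)q+\lambda q^2/2$ to produce $q\geq 0$. We call $\beta>0$ and $\lambda\ge0$ the *slopes*, and we write $\mu_i=\mathbb EV_i$.

All firms observe the demand shock $U$ and the common cost shock $W$. Each firm $i\ne j$ also observes a signal $S_{ij}$ about $V_j$. Firm $j$ observes its own *block* $\mathbf X_j=(V_j,(S_{ij})_{i\ne j})$. Let $\mathcal F_i$ denote everything that firm $i$ observes. A *structure* $\theta$ consists of the slopes and the law of all these variables, and it is common knowledge among the firms.

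**Assumption 1.**

(i) $(U,W),\mathbf X_1,\dots,\mathbf X_I$ are mutually independent.

(ii) Each $V_j$ is nonnegative, bounded and nondegenerate, $W$ is bounded, and $0<\operatorname{var}U<\infty$.

(iii) $\mathbb EW=\mathbb E(WU)=0$.

We call a structure *regular* if it also meets the smoothness conditions of AZ. These require each $V_j$ to be supported on a compact interval and $(U,W)$ on a set $[\underline u,\infty)\times[\underline w,\bar w]$, with densities that are positive and continuously differentiable in the interior.

We measure what firm $i$ knows about firm $j$ by the *revealed share*
$$r_{ij}=\frac{\operatorname{var}\mathbb E[V_j\mid S_{ij}]}{\operatorname{var}V_j}.$$
The model of AZ has no signals, so $r_{ij}=0$. Complete information has $S_{ij}=V_j$ and $r_{ij}=1$.

Define
$$K=\lambda+(I+1)\beta,\qquad \kappa=\beta/K,\qquad \ell_i(\mathbf y)=(\lambda+\beta)y_i+\beta y^+ .$$
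The first-order conditions are
$$\mathbb E[\ell_i(\mathbf Q)\mid\mathcal F_i]=U-W-V_i,\qquad i=1,\dots,I. \tag{1}$$
By Lemma 1 below they have a unique solution.

**Assumption 2.** The solution of (1) has nonnegative outputs and price almost surely, both under the actual signals and under complete information.

**Lemma 1.** *Under Assumption 1, system (1) has a unique square-integrable solution with each $Q_i$ measurable with respect to $\mathcal F_i$. It is*
$$\mathbf Q=\mathbf c+\frac{U-W}{K}\boldsymbol\iota+\sum_j\mathbf Y_j , \tag{2}$$
*where $\ell_i(\mathbf c)=-\mu_i$ for all $i$. Here $\mathbf Y_j=(Y_{1j},\dots,Y_{Ij})$ is the unique square-integrable function of $\mathbf X_j$ such that $Y_{ij}$ depends only on $S_{ij}$ for $i\neq j$ and*
$$\ell_j(\mathbf Y_j)=\mu_j-V_j,\qquad \mathbb E[\ell_i(\mathbf Y_j)\mid S_{ij}]=0\quad(i\ne j). \tag{3}$$
*Each $\mathbf Y_j$ has mean zero. If Assumption 2 also holds, (2) is the unique Bayesian Cournot-Nash equilibrium.*

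When the $\mathbf Y_j$ are bounded, Assumption 2 holds as soon as the lower endpoint of $U$ is large enough.

We say that signals are *public* if $S_{ij}=S_j$ for all $i\ne j$. This is automatic in a duopoly. For public signals, put
$$M_j=\mathbb E[V_j\mid S_j],\qquad A_j=\frac{\mu_j-M_j}{\lambda+\beta},\qquad B_j=\frac{M_j-V_j}{\lambda+2\beta},\qquad Z_j=A_j+B_j.$$
Let $\mathbf p_j=\mathbf e_j-\kappa\boldsymbol\iota$. Since $\ell_j(\mathbf p_j)=\lambda+\beta$ and $\ell_i(\mathbf p_j)=0$ for $i\ne j$, the solution of (3) is
$$\mathbf Y_j=A_j\mathbf p_j+B_j\mathbf e_j. \tag{4}$$
Thus a private cost reduction raises only the firm's own output, while a public one also makes its rivals contract.

We now turn to welfare. Consumer surplus is $\beta(Q^+)^2/2$, and by (1) firm $i$'s expected profit is $(\beta+\lambda/2)\mathbb EQ_i^2$. Expected total surplus is therefore $\mathbb EH(\mathbf Q)$, where
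$$H(\mathbf y)=\tfrac12\beta(y^+)^2+\tfrac12(\lambda+2\beta)\|\mathbf y\|^2.$$
The *welfare cost of private information*, $\Delta$, is the gain in expected surplus from moving to complete information. For arbitrary signals, (2) and the complete-information case of (4) give
$$\Delta=\sum_j\Big\{\frac{H(\mathbf p_j)}{(\lambda+\beta)^2}\operatorname{var}V_j-\mathbb EH(\mathbf Y_j)\Big\}. \tag{5}$$
With public signals, $A_j$ and $B_j$ are uncorrelated, and (5) becomes
$$\Delta=\omega\sum_j\rho_j,\qquad \rho_j=\mathbb E(V_j-M_j)^2,\qquad \omega=\frac{H(\mathbf p_1)}{(\lambda+\beta)^2}-\frac{H(\mathbf e_1)}{(\lambda+2\beta)^2}. \tag{6}$$
Writing $\phi(x)=(x+\beta)/x^2$, we have
$$2\omega=\tfrac{I-1}{I}\phi(\lambda+\beta)+\tfrac1I\phi(K)-\phi(\lambda+2\beta),$$
which is positive by strict convexity of $\phi$. This is the familiar gain from sharing cost information (Shapiro, 1986).

## 3 Identification

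The difficulty comes from the identity
$$\sum_j\mathbf e_j\mathbf e_j'=\sum_j\mathbf p_j\mathbf p_j'+s^{-2}\boldsymbol\iota\boldsymbol\iota',\qquad s^{-2}=\kappa(2-I\kappa)>0. \tag{7}$$
Private shocks produce the same output covariances as public shocks combined with a more volatile $W$. If all shocks were Gaussian, the two would be indistinguishable. Assumption 1 excludes Gaussian shocks, and this section examines how much that exclusion helps.

### Unrestricted Signals

**Theorem 1.** *Let $I\ge2$, $\beta>0$, $\lambda\ge0$ and $\varepsilon>0$. There are two regular structures $\theta^0$ and $\theta^1$ with these slopes, both satisfying Assumptions 1 and 2, such that:*

1. *they generate the same distribution of $(P,\mathbf Q)$;*
2. *$r_{ij}(\theta^0)<\varepsilon$ and $r_{ij}(\theta^1)>1-\varepsilon$ for all $i\ne j$;*
3. *$|\Delta(\theta^1)|<\varepsilon\,\Delta(\theta^0)$.*

Because the slopes agree, the failure would persist with perfect instruments for demand.

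The construction has two stages. We first find a finite collection of coin tosses that can be divided among the firms and the common shock in two ways, both consistent with equilibrium. The two divisions differ by the exchange in (7), but they share a large amount of extra variance. We then replicate the coins and remove almost all the shared variance by convolving both economies with the same *signed* function. The work lies in keeping the results nonnegative, boundedly supported and exactly in equilibrium.

### Public Signals: The Slopes

Suppose now that $I\ge3$ and that signals are public. By (2) and (4), $Q_i-Q_j$ equals $Z_i-Z_j$ plus a constant.

Fix three distinct firms $i,j,k$. Let $\mathbb E_x$ and $\operatorname{cov}_x$ denote moments when markets are weighted in proportion to $e^{x(Q_j-Q_k)}$. For $\tau>0$ and a random variable $G$, define
$$\Psi_\tau(G)=\frac1\tau\int_0^\tau\operatorname{cov}_x(G,\,Q_i-Q_j)\,dx .$$
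A large $x$ pins $Z_j$ near its upper endpoint and leaves firm $i$ unaffected. The observed difference $Q_i-Q_j$ then stands in for the unobserved $Z_i$. The next lemma gives the exact error.

**Lemma 2.** *Let $I\ge3$, let signals be public, and let Assumptions 1 and 2 hold. Suppose that $G=G_0+\sum_lG_l$, where $G_0$ is a square-integrable function of $(U,W)$ and each $G_l$ is a bounded function of $\mathbf X_l$. Then*
$$\Psi_\tau(G)=\operatorname{cov}(G_i,Z_i)-\frac{\mathbb E_\tau G_j-\mathbb EG_j}{\tau}.$$

Let $L$ be an upper bound on the costs $V_l$. For $G=Q^+$ we can take $G_l=(1-I\kappa)A_l+B_l$, which has mean zero and satisfies $|G_l|\le L/\beta$. Since $1-I\kappa=(\lambda+\beta)/K$,
$$\Psi_\tau(Q^+)\ \ge\ \frac{\operatorname{var}M_i}{K(\lambda+\beta)}+\frac{\rho_i}{(\lambda+2\beta)^2}-\frac{L}{\beta\tau}\ \ge\ \frac{\operatorname{var}V_i}{K^2}-\frac L{\beta\tau}. \tag{8}$$
The lemma also gives $\Psi_\tau(U)=0$. Hence, for every large $\tau$,
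$$\beta=-\Psi_\tau(P)/\Psi_\tau(Q^+). \tag{9}$$

We can now recover $U=P+\beta Q^+$. The regression used by AZ remains valid:
$$1/K=\operatorname{cov}(Q_1,U)/\operatorname{var}U,\qquad\lambda=K-(I+1)\beta. \tag{10}$$

### Public Signals: Costs and Expectations

By (2) and (4),
$$P-(\lambda+\beta)Q_k=U-\ell_k(\mathbf Q)=W+V_k-\beta\sum_{l\ne k}B_l.$$
The last term is firm $k$'s error in forecasting the price. Taking expectations identifies $\mu_k$. Applying Lemma 2, with $G_i=-\beta B_i$ and $G_j=-\beta B_j$, gives
$$\Big|\rho_i+\frac{(\lambda+2\beta)^2}{\beta}\big[\Psi_\tau(P)-(\lambda+\beta)\Psi_\tau(Q_k)\big]\Big|\le\frac{(\lambda+2\beta)L}{\tau}. \tag{11}$$
Letting $\tau\to\infty$ identifies $\rho_i$, and therefore $\Delta$. The full distributions are identified as well.

**Theorem 2.** *Let $I\ge3$. Among structures with public signals that satisfy Assumptions 1 and 2, the distribution of $(P,\mathbf Q)$ determines the slopes, the law of $(U,W)$, and the joint law of $(V_j,M_j)$ for every $j$. In particular, it determines $\Delta$ and every $r_{ij}$.*

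Theorem 1 with $I=2$ shows that the third firm is needed. Theorem 1 with $I\ge3$ shows that the restriction to public signals cannot be dropped.

## 4 Estimation

Fix $I\ge3$ and constants $L>0$, $\sigma\in(0,L/2)$ and $J>1$. Let $\Theta$ be the set of structures with public signals that satisfy Assumptions 1 and 2 and
$$\begin{gathered}V_j\in[0,L],\qquad \operatorname{var}V_j\ge\sigma^2,\qquad |W|\le L,\\ \beta\in[1/J,J],\qquad \lambda\in[0,J],\qquad \operatorname{var}U\ge1/J,\qquad \mathbb E(U-\mathbb EU)^4\le J.\end{gathered}$$

Our estimator uses sample analogues of (9)–(11). Let $\hat\Psi_\tau$ be $\Psi_\tau$ computed under the empirical distribution. By (8), there are constants $\tau_0,c_0>0$ such that $\Psi_{\tau_0}(Q^+)\ge c_0$ throughout $\Theta$.

1. Compute $\hat\beta$ from (9) with $\tau=\tau_0$, and then $\hat\lambda$ from (10) with $\hat U=P+\hat\beta Q^+$. Before dividing by an estimate of $\Psi_{\tau_0}(Q^+)$, $\operatorname{var}U$ or $1/K$, raise it if necessary to $c_0$, $1/J$ or $1/((I+2)J)$, respectively. Project each slope estimate onto its admissible interval.
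2. Set $\tau=\log T/(24LJ)$. For each $i$, choose two other firms $j,k$, and put
$$\hat\rho_i=-\frac{(\hat\lambda+2\hat\beta)^2}{\hat\beta}\big[\hat\Psi_\tau(P)-(\hat\lambda+\hat\beta)\hat\Psi_\tau(Q_k)\big],\qquad \hat\Delta=\omega(\hat\beta,\hat\lambda)\sum_i\hat\rho_i .$$

**Theorem 3.** *There are constants $c,C>0$, depending only on $(I,L,\sigma,J)$, such that the following hold for all large $T$.*

1. *Uniformly over $\Theta$,*
$$\mathbb E|\hat\beta-\beta|+\mathbb E|\hat\lambda-\lambda|\le \frac C{\sqrt T},\qquad \mathbb E|\hat\Delta-\Delta|\le\frac C{\log T}.$$
2. *There are regular $\theta^0,\theta^1\in\Theta$, depending on $T$ and having the same slopes, such that $\theta^0$ has no signals, $r_{ij}(\theta^1)\ge c/\log T$ for all $i\ne j$, and the laws of the two samples are within $C/T$ in total variation. Every estimator $\tilde\Delta$ satisfies*
$$\max_{h=0,1}\ \mathbb E_{\theta^h}|\tilde\Delta-\Delta(\theta^h)|\ge\frac c{\log T}.$$

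*Hence the minimax risk for $\Delta$ over $\Theta$ is of exact order $1/\log T$.*

For comparison, suppose the econometrician knows that there are no signals. Then $Z_i=B_i$, and
$$\Delta=\omega(\lambda+2\beta)^2\sum_i\operatorname{cov}(Q_i-Q_j,\,Q_i-Q_k),$$
where $j,k$ are two other firms chosen for each $i$. Substituting $\hat\beta$, $\hat\lambda$ and sample covariances gives an error of order $T^{-1/2}$. The slow rate is therefore due to not knowing the information structure. If public signals are present, this formula overstates $\Delta$ by $\omega(\lambda+2\beta)^2\sum_i\operatorname{var}A_i$.

## 5 Discussion

### Exactly Private Information

Theorem 1 cannot be strengthened by making $\theta^0$ exactly uninformative.

**Proposition 1.** *Let $I\ge2$. Suppose two structures satisfy Assumptions 1 and 2, have the same slopes, and generate the same distribution of $(P,\mathbf Q)$. If all revealed shares are zero in one, they are all zero in the other.*

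For given slopes, this extends the comparison in AZ from complete information to all the signals we allow. Together, the two results say that population data can establish that the revealed shares are exactly zero, yet may fail to distinguish shares below 1% from shares above 99%.

### Finite Samples

The construction behind Theorem 3 gives a simple numerical bound. Take 20 firms and 336 markets, as in the application of AZ. Consider normal firm-specific costs truncated at five standard deviations. By (A.3) below, there are two such economies, one with no signals and one with complete information, whose samples are within $0.008$ in total variation. A 5% test of either has power below 5.8% against the other.

### Scope

Our negative results concern worst cases, and they do not show that the crude-oil estimate is wrong. Theorem 1 exhibits particular data distributions, and its bounds on costs depend on $\varepsilon$. The lower bound in Theorem 3 holds with fixed bounds, but it uses densities that are thin near their endpoints. Faster rates may be possible in parametric families or when there is enough mass near the endpoints. Finally, our formula for $\Delta$ excludes counterfactuals in which some firms stop producing, which do occur in the application of AZ.

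## 6 Conclusion

We have studied whether prices and outputs can reveal what Cournot competitors know about each other's bounded, independent costs. With unrestricted signals about each firm, or with only two firms, the same data can come from almost private and almost complete information. With public signals and at least three firms, the welfare cost of private information is identified, and its minimax rate under uniform bounds is $1/\log T$. Two questions remain open: the sharp identified set at a given data distribution when signals are unrestricted, and the optimal rate under lower bounds on the mass near the endpoints.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

The argument is that of Radner (1962). Square-integrable profiles whose $i$th coordinate is $\mathcal F_i$-measurable form a Hilbert space. On this space,
$$\langle\mathbf Q,\mathbf R\rangle=\mathbb E\sum_iR_i\ell_i(\mathbf Q)=\mathbb E\big[(\lambda+\beta)\mathbf Q'\mathbf R+\beta Q^+R^+\big]$$
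is an inner product equivalent to the usual one. System (1) says that $\langle\mathbf Q,\mathbf R\rangle=\mathbb E\sum_iR_i(U-W-V_i)$ for all $\mathbf R$. The Riesz representation theorem gives a unique solution.

The same argument applies to (3). Taking expectations in (3) gives $\mathbb E\mathbf Y_j=0$. Since the blocks are independent and $\ell_i(\boldsymbol\iota)=K$, the profile (2) solves (1).

Under Assumption 2 this profile is feasible, so it is an equilibrium by concavity of profits. Let $\mathbf R$ be any equilibrium. Best responses are unique and satisfy $0\le R_i\le|U-W|/(\lambda+2\beta)$, so $\mathbf R$ lies in the space. Optimality of $R_i$ gives
$$\mathbb E\big[(Q_i-R_i)(U-W-V_i-\ell_i(\mathbf R))\big]\le0.$$
Summing over $i$ and using (1) yields $\langle\mathbf Q-\mathbf R,\mathbf Q-\mathbf R\rangle\le0$. ∎

### A.2 Two Auxiliary Lemmas

For a compactly supported finite signed measure $\nu$ on $\mathbb R^I$, let $\Phi_\nu(\mathbf t)=\int e^{\mathbf t'\mathbf y}\,d\nu(\mathbf y)$. We call a smooth function $\Phi$ *$j$-obedient* if
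$$\ell_i\big(\nabla\Phi(x\mathbf e_i)\big)=0\qquad\text{for all }x\in\mathbb R\text{ and }i\ne j.$$
A measure $\nu$, or its density, is $j$-obedient if $\Phi_\nu$ is. A symmetric matrix $N$ is $j$-obedient if $\mathbf t'N\mathbf t$ is, which means that $\ell_i(N\mathbf e_i)=0$ for $i\ne j$. We use three facts.

- Sums and products of $j$-obedient functions are $j$-obedient. For measures, the property is thus preserved by sums and convolutions. It is also preserved by dilations.
- The covariance matrix of a $j$-obedient law with mean zero is $j$-obedient. This follows by differentiating at $x=0$.
- The law of a bounded vector $\mathbf Y$ is $j$-obedient if and only if $\mathbb E[\ell_i(\mathbf Y)\mid Y_i]=0$ for all $i\neq j$. Indeed, the definition says that $\mathbb E[\ell_i(\mathbf Y)e^{xY_i}]=0$ for all $x$.

Any bounded, mean-zero $\mathbf Y$ with a $j$-obedient law therefore solves (3) for the block
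$$S_{ij}=Y_i\quad(i\ne j),\qquad V_j=\mu_j-\ell_j(\mathbf Y). \tag{A.1}$$
Note that $\mathbf Y$ is a function of this block, because $\ell_j(\mathbf e_j)\neq0$.

Put $\Gamma_j^0=s^2\mathbf e_j\mathbf e_j'$ and $\Gamma_j^1=s^2\mathbf p_j\mathbf p_j'$. Both matrices are $j$-obedient, and (7) gives $\sum_j(\Gamma_j^0-\Gamma_j^1)=\boldsymbol\iota\boldsymbol\iota'$. Let $\eta$ be the law of $\xi\boldsymbol\iota$, where $\xi$ is a fair sign. A law is *symmetric* if it is invariant under $\mathbf y\mapsto-\mathbf y$.

**Lemma A.1.** *There are finitely supported, symmetric, $j$-obedient probability laws $\nu_j^0,\nu_j^1$, for $j=1,\dots,I$, such that*
$$\operatorname{cov}(\nu_j^0)-\operatorname{cov}(\nu_j^1)=\Gamma_j^0-\Gamma_j^1,\qquad \nu_1^0*\cdots*\nu_I^0=\eta*\nu_1^1*\cdots*\nu_I^1 .$$

**Proof.** For a bounded vector $\mathbf Y$ with law $\pi$, define
$$d_i(\pi)(x)=\frac{\mathbb E[\ell_i(\mathbf Y)e^{xY_i}]}{\mathbb E[e^{xY_i}]}.$$
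These functions add under convolution, and $\pi$ is $j$-obedient exactly when $d_i(\pi)=0$ for all $i\ne j$.

Let $\mathcal C$ be the set of finitely supported symmetric laws for which each of $d_1,\dots,d_I$ is a constant multiple of $\tanh x$. This set is closed under convolution. Differentiating at zero shows that the constant for $d_i$ is $\ell_i(\operatorname{cov}(\pi)\mathbf e_i)$.

*Step 1: every symmetric matrix is a difference of two covariance matrices from $\mathcal C$.* Let $\mathbf Y$ be symmetric. If $Y_i=0$ almost surely, then $d_i=0$. If $|Y_i|=1$ almost surely, then $e^{xY_i}=\cosh x+Y_i\sinh x$, so $d_i$ is a multiple of $\tanh x$.

Let $i\neq k$, and let $\xi,\tilde\xi$ be fair signs with correlation $\varrho\in[-1,1]$. By the preceding remarks, $\mathcal C$ contains $\eta$ and the laws of $\xi\mathbf e_k$ and $\xi\mathbf e_i+\tilde\xi\mathbf e_k$. It also contains the law of $\mathbf Y=a\xi\mathbf e_i+\tilde\xi\mathbf e_k$ whenever
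$$0<a\le\frac{\beta}{\lambda+2\beta},\qquad\varrho=-\frac{a(\lambda+2\beta)}{\beta}.$$
In that case $\mathbb E[\ell_i(\mathbf Y)\mid\xi]=((\lambda+2\beta)a+\beta\varrho)\xi=0$, so $d_i=0$.

The differences of covariance matrices from $\mathcal C$ form an additive group. These three families show in turn that the group contains $\mathbf e_k\mathbf e_k'$, then $\varrho(\mathbf e_i\mathbf e_k'+\mathbf e_k\mathbf e_i')$ for all $|\varrho|\le1$, and then $a^2\mathbf e_i\mathbf e_i'$ for all small $a$. It therefore contains every symmetric matrix.

*Step 2: the two identities.* For $j<I$, choose $\pi_j^0,\pi_j^1\in\mathcal C$ whose covariance matrices differ by $\Gamma_j^0-\Gamma_j^1$. Set
$$\pi_I^0=\eta*\pi_1^1*\cdots*\pi_{I-1}^1,\qquad\pi_I^1=\pi_1^0*\cdots*\pi_{I-1}^0 .$$
These laws lie in $\mathcal C$, and the convolution identity holds by construction. Their covariance matrices differ by $\boldsymbol\iota\boldsymbol\iota'-\sum_{j<I}(\Gamma_j^0-\Gamma_j^1)=\Gamma_I^0-\Gamma_I^1$.

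*Step 3: obedience.* Let $i\ne j$. Since $\Gamma_j^0-\Gamma_j^1$ is $j$-obedient, $d_i(\pi_j^0)=d_i(\pi_j^1)=c_{ij}\tanh x$ for a common constant $c_{ij}$.

Because $\ell_i(\mathbf e_j)=\beta\ne0$, there is a vector $\mathbf v_{ij}\in\mathbf e_i+\mathbb R\mathbf e_j$ with $\ell_i(\mathbf v_{ij})=-c_{ij}$. The law of $\xi\mathbf v_{ij}$ has $d_i=-c_{ij}\tanh x$, and $d_k=0$ for $k\notin\{i,j\}$.

Let $\nu_j^h$ be the convolution of $\pi_j^h$ with these $I-1$ laws. It is $j$-obedient. The same factors are added for $h=0$ and $h=1$, so both identities are preserved. ∎

Let $\nu_{j,n}^h$ be the law of $n^{-1/2}$ times the sum of $n$ independent draws from $\nu_j^h$.

**Lemma A.2.** *Fix $j$ and $\delta>0$. For every sufficiently large $n$ there is a bounded, even, compactly supported function $g_j$ such that, for both $h=0$ and $h=1$:*

1. *$\nu_{j,n}^h*g_j$ is a $j$-obedient probability density;*
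2. *the set on which it is positive is open and connected;*
3. *its covariance matrix is within $\delta$ of $\Gamma_j^h$.*

**Proof.** We drop the subscript $j$ from laws and matrices.

*Step 1: a smoothing density.* For $i\ne j$, let $\mathbf u_i=\mathbf e_i-\beta^{-1}(\lambda+2\beta)\mathbf e_j$, so that $\ell_i(\mathbf u_i)=0$. The matrix $\Omega=\mathbf e_j\mathbf e_j'+\sum_{i\ne j}\mathbf u_i\mathbf u_i'$ is positive definite. It is $j$-obedient because $\Omega\mathbf e_i=\mathbf u_i$.

Write $|\mathbf y|^2=\mathbf y'\Omega^{-1}\mathbf y$, and call a function *radial* if it depends only on $|\mathbf y|$. In the coordinates $\Omega^{-1/2}\mathbf y$, the linear forms $y_i$ and $\ell_i(\mathbf y)$ are orthogonal for $i\ne j$. Hence some reflection preserves $|\mathbf y|$ and $y_i$ and changes the sign of $\ell_i(\mathbf y)$. It follows that every bounded, compactly supported radial function is $j$-obedient.

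Let $w$ be the probability density proportional to $(1+|\mathbf y|/a)^{-I-3}$, which has finite second moments. Take a radial Schwartz probability density whose Fourier transform has compact support. One is obtained by squaring and normalizing the inverse transform of a radial bump function. Let $\psi$ be its dilation by $a$, and put $f=\psi*w$. Then $f$ is radial, and we fix $a>0$ so small that $\|\operatorname{cov}(f)\|<\delta/2$.

The triangle inequality gives
$$(1+|\mathbf z|/a)^{-I-3}\le\frac{w(\mathbf y-\mathbf z)}{w(\mathbf y)}\le(1+|\mathbf z|/a)^{I+3}.$$
So, for any Schwartz function $\varphi$ and any probability law $\gamma$,
$$|\varphi*w|\le w\int|\varphi(\mathbf z)|(1+|\mathbf z|/a)^{I+3}d\mathbf z,\qquad\gamma*w\ge c_\gamma w\ \text{ for some }c_\gamma>0. \tag{A.2}$$

*Step 2: removing the shared variance.* By Lemma A.1, the matrix $N=\operatorname{cov}(\nu^h)-\Gamma^h$ does not depend on $h$ and is $j$-obedient. Define
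$$\mathcal D_n=\Big(1-\frac1{2n}\sum_{k,l}N_{kl}\partial_k\partial_l\Big)^n.$$
With hats denoting Fourier transforms, $\nu_n^h*\mathcal D_nf$ has transform $m_n^h\hat\psi\hat w$, where
$$m_n^h(\mathbf t)=\hat\nu^h(\mathbf t/\sqrt n)^n\Big(1+\frac{\mathbf t'N\mathbf t}{2n}\Big)^n\longrightarrow\exp(-\mathbf t'\Gamma^h\mathbf t/2).$$
The convergence is locally uniform on $\mathbb C^I$, so all derivatives converge locally uniformly too.

Let $\gamma^h$ be the centered Gaussian law with covariance $\Gamma^h$. Define $\varphi_n^h$ by $\hat\varphi_n^h=(m_n^h-\hat\gamma^h)\hat\psi$. Since $\hat\psi$ is smooth and compactly supported, $\varphi_n^h\to0$ in the Schwartz topology. By (A.2), for some $c>0$,
$$\nu_n^h*\mathcal D_nf=(\gamma^h*\psi)*w+\varphi_n^h*w\ge(c-o(1))\,w.$$
For all large $n$, both functions are therefore strictly positive everywhere. Because $m_n^h(\mathbf t)=1-\mathbf t'\Gamma^h\mathbf t/2+O(\|\mathbf t\|^4)$, they are probability densities with covariance matrices $\Gamma^h+\operatorname{cov}(f)$.

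*Step 3: compact support.* Fix such an $n$. Choose $b$ so that all atoms $\mathbf z$ of $\nu_n^0$ and $\nu_n^1$ satisfy $|\mathbf z|<b$. Let $\chi$ be a smooth function equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $R\ge1$, put $\chi_R(\mathbf y)=\chi(|\mathbf y|-R)$.

By (A.2), every derivative of $f$ is bounded by a multiple of $w$. The derivatives of $\chi_R$ are bounded uniformly in $R$. So there is a constant $C$, independent of $R$, with $|\mathcal D_nf|\le Cw$ and $|\mathcal D_n(f\chi_R)|\le Cw$. Define
$$g^R=\mathcal D_n(f\chi_R)+3Cw\,\mathbf 1\{R<|\mathbf y|<R+1+2b\}.$$
The first term has transform $\Phi(\mathbf t)=(1-\mathbf t'N\mathbf t/(2n))^n\,\Phi_{f\chi_R}(\mathbf t)$, and the second term is radial. Hence $g^R$ is $j$-obedient, and so is $\nu_n^h*g^R$.

The function $g^R$ is even. It equals $\mathcal D_nf$ for $|\mathbf y|\le R$, exceeds $\max\{\mathcal D_nf,0\}$ on the annulus, and vanishes beyond the annulus. We check positivity of $\nu_n^h*g^R$ in two cases.

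- If $|\mathbf y|\le R+1+b$, then $|\mathbf y-\mathbf z|<R+1+2b$ for every atom $\mathbf z$. Thus $(\nu_n^h*g^R)(\mathbf y)\ge(\nu_n^h*\mathcal D_nf)(\mathbf y)>0$.
- If $|\mathbf y|>R+1+b$, then $|\mathbf y-\mathbf z|>R+1$ for every atom $\mathbf z$. Thus $g^R(\mathbf y-\mathbf z)\ge0$, with strict inequality exactly when $|\mathbf y-\mathbf z|<R+1+2b$.

So $\nu_n^h*g^R$ is nonnegative. It is positive exactly on the union of the open balls of radius $R+1+2b$ around the atoms. All these balls contain the origin, so the union is connected.

Finally, $|g^R|\le4Cw$, and $g^R\to\mathcal D_nf$ pointwise as $R\to\infty$. By dominated convergence, the masses and second moments converge. The function $g_j=g^R/\int g^R$, for large $R$, has all the required properties. ∎

### A.3 Proof of Theorem 1

Fix $\delta>0$, and choose one $n$ for which Lemma A.2 applies to every $j$. Let $\mathbf Y_j^h$ be a draw from $\nu_{j,n}^h*g_j$ plus an independent term $\epsilon_j\mathbf e_j$. Here $\epsilon_j$ has a symmetric $C^\infty$ density that is positive exactly on $(-\delta,\delta)$. Take these vectors independent across $j$.

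Each $\mathbf Y_j^h$ is bounded, has mean zero, and has a $j$-obedient law. Define the blocks of $\theta^h$ by (A.1), with the same large $\mu_j$ in both structures. Then $V_j\geq0$. By part 2 of Lemma A.2, $V_j$ has a $C^\infty$ density that is positive exactly on a bounded open interval.

Let $\zeta$ be $n^{-1/2}$ times a sum of $n$ independent fair signs. Let $W^0$ have a symmetric $C^\infty$ density that is positive exactly on $(-2K,2K)$, and put $W^1=W^0-K\zeta$. Consecutive atoms of $K\zeta$ are at most $2K$ apart, so $W^1$ also has a smooth density that is positive exactly on an interval. Let $U$ be a large constant plus a standard exponential variable. Take $U$, $W^0$, $\zeta$ and the blocks to be independent. Both structures are then regular and satisfy Assumptions 1 and 2.

*Part 1.* Take the $n$-fold convolution power of the identity in Lemma A.1, rescale by $n^{-1/2}$, and convolve with all the $g_j$ and the laws of the $\epsilon_j\mathbf e_j$. This shows that $\sum_j\mathbf Y_j^0$ has the same law as $\zeta\boldsymbol\iota+\sum_j\mathbf Y_j^1$. By (2), the law of $(U,\mathbf Q)$, and hence that of $(P,\mathbf Q)$, is the same in both structures.

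*Part 2.* As $\delta\to0$, we have $\operatorname{cov}(\mathbf Y_j^h)\to\Gamma_j^h$. Thus $\operatorname{var}V_j$ tends to $s^2(\lambda+2\beta)^2$ under $\theta^0$ and to $s^2(\lambda+\beta)^2$ under $\theta^1$.

Under $\theta^0$, (3) gives
$$\mathbb E[\mu_j-V_j\mid S_{ij}]=\mathbb E\Big[\ell_j(\mathbf Y_j^0)-\frac{\lambda+2\beta}\beta\ell_i(\mathbf Y_j^0)\ \Big|\ S_{ij}\Big].$$
The linear form on the right vanishes at $\mathbf e_j$, so its variance tends to zero. Hence $r_{ij}(\theta^0)\to0$.

Under $\theta^1$, the linear form $\ell_j(\mathbf y)+(\lambda+\beta)y_i/\kappa$ vanishes at $\mathbf p_j$. So $\mu_j+(\lambda+\beta)S_{ij}/\kappa$ predicts $V_j$ with mean squared error tending to zero. Hence $r_{ij}(\theta^1)\to1$.

*Part 3.* By (5), $\Delta(\theta^0)\to I\omega s^2(\lambda+2\beta)^2>0$ and $\Delta(\theta^1)\to0$. A sufficiently small $\delta$ gives all three claims. ∎

### A.4 Proof of Lemma 2

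The weight is proportional to $e^{xZ_j}e^{-xZ_k}$. Under it, $(U,W)$ and the blocks remain independent, and only the laws of blocks $j$ and $k$ change. Therefore
$$\operatorname{cov}_x(G,Q_i-Q_j)=\operatorname{cov}(G_i,Z_i)-\operatorname{cov}_x(G_j,Z_j).$$
The last covariance is the derivative in $x$ of $\mathbb E_xG_j=\mathbb E[G_je^{xZ_j}]/\mathbb E[e^{xZ_j}]$. Integrating over $[0,\tau]$ gives the result. ∎

### A.5 Proof of Theorem 2

Section 3 identifies $\beta$, $\lambda$ and the $\mu_j$. We therefore know the joint law of $U$ and $\mathbf R=\mathbf Q-\mathbf c-U\boldsymbol\iota/K$. By (2) and (4), for $\mathbf t\in\mathbb R^I$,
$$\log\mathbb Ee^{\mathbf t'\mathbf R}=\log\mathbb Ee^{-t^+W/K}+\sum_j\Lambda_j(t_j,t^+),\qquad\Lambda_j(x,z)=\log\mathbb Ee^{xZ_j-\kappa zA_j}.$$

Take two structures with the same data distribution, and let $\delta_j$ be the difference of their functions $\Lambda_j$. Differentiating in the direction $\mathbf e_i-\mathbf e_j$ gives
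$$\partial_1\delta_i(t_i,t^+)=\partial_1\delta_j(t_j,t^+).$$
Since $I\ge3$, the triple $(t_i,t_j,t^+)$ ranges over $\mathbb R^3$. Hence $\delta_i(x,z)=\alpha_i(z)+\gamma(z)x$ for some functions $\alpha_i$ and $\gamma$.

In each structure, $|\Lambda_i(x,z)-\Lambda_i(x,0)|\le\kappa|z|\sup|A_i|$. So $\delta_i(x,z)-\delta_i(x,0)$ is bounded in $x$, which forces $\gamma(z)=\gamma(0)$. Moreover $\gamma(0)=0$, because $\mathbb EZ_i=0$ in both structures.

Next, $\mathbb E[B_i\mid A_i]=0$ implies $\partial_2\Lambda_i(0,z)=-\kappa\,\partial_1\Lambda_i(0,z)$. Thus $d\alpha_i/dz=-\kappa\gamma=0$. As $\alpha_i(0)=0$, we get $\delta_i=0$. This identifies the law of $(A_i,Z_i)$, and hence that of $(V_i,M_i)$.

Finally, for real $u$ and $x$,
$$\mathbb Ee^{\mathrm iuU+xR_1}=\mathbb Ee^{\mathrm iuU-xW/K}\cdot\mathbb Ee^{x(Z_1-\kappa A^+)}.$$
The last factor is positive and now known. The first factor on the right is entire in $x$, so it is determined for imaginary $x$ as well. This identifies the characteristic function of $(U,W)$. ∎

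### A.6 Proof of Theorem 3

**Part 1.** Up to a constant, $-Z_j$ is a combination of $M_j,V_j\in[0,L]$ with positive weights summing to $1/(\lambda+\beta)$. Every output difference therefore lies in an interval of length $d=2LJ$. For $x\geq0$, the normalized weight $w=e^{x(Q_j-Q_k)}/\mathbb Ee^{x(Q_j-Q_k)}$ lies in $[e^{-xd},e^{xd}]$.

For square-integrable $F$, the weighted sample mean over markets $t=1,\dots,T$ satisfies
$$\hat{\mathbb E}_xF-\mathbb E_xF=\frac{T^{-1}\sum_tw_t(F_t-\mathbb E_xF)}{T^{-1}\sum_tw_t}.$$
The denominator is at least $e^{-xd}$. The summands in the numerator are independent, with mean zero and variance at most $e^{xd}\operatorname{var}_xF\le e^{2xd}\,\mathbb EF^2$. Hence
$$\|\hat{\mathbb E}_xF-\mathbb E_xF\|_2\le e^{2xd}\|F\|_2/\sqrt T.$$

Covariances are unchanged by shifts, so we may center $G$ and $D=Q_i-Q_j$ at their unweighted population means. Then $|D|\le d$ and $|\mathbb E_xG|\le e^{xd}\|G\|_2$. The error in the weighted covariance is
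$$(\hat{\mathbb E}_x-\mathbb E_x)(GD)-\hat{\mathbb E}_xD\cdot(\hat{\mathbb E}_x-\mathbb E_x)G-\mathbb E_xG\cdot(\hat{\mathbb E}_x-\mathbb E_x)D.$$
Bounding each term and applying Minkowski's inequality gives
$$\|\hat\Psi_\tau(G)-\Psi_\tau(G)\|_2\le3d\,e^{3\tau d}\sqrt{\operatorname{var}(G)/T}.$$

All the following bounds are uniform over $\Theta$. At $\tau=\tau_0$, the last error is $O(T^{-1/2})$ for $G=P$ and $G=Q^+$. For any real $u,\hat u,\hat v$ and any $v\ge c_0>0$,
$$\Big|\frac{\hat u}{\max\{\hat v,c_0\}}-\frac uv\Big|\le\frac{|\hat u-u|+|u/v|\,|\hat v-v|}{c_0}.$$
So $\|\hat\beta-\beta\|_2=O(T^{-1/2})$.

The fourth central moments of $(P,\mathbf Q)$ are bounded, so their sample covariance matrix has $L^2$ error $O(T^{-1/2})$. As $\hat\beta$ is bounded, the estimates of $\operatorname{cov}(Q_1,U)$ and $\operatorname{var}U$ have errors of the same order. Two more uses of the ratio inequality give $\|\hat\lambda-\lambda\|_2=O(T^{-1/2})$.

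Now take $\tau=\log T/(12d)$. The errors in $\hat\Psi_\tau(P)$ and $\hat\Psi_\tau(Q_k)$ are $O(T^{-1/4})$. Their population values are bounded for $\tau\ge1$ by Lemma 2. Their coefficients in $\hat\Delta$ are bounded Lipschitz functions of $(\hat\beta,\hat\lambda)$. With (6) and (11), this gives
$$\mathbb E|\hat\Delta-\Delta|=O(T^{-1/4}+1/\tau)=O(1/\log T).$$

**Part 2.** Fix any admissible slopes, and choose the following independent variables.

- $V_j^*$ has a $C^\infty$ density that is positive exactly on $(\delta,L-\delta)$, and variance at least $\sigma^2$. This is possible for small $\delta>0$ because $\sigma<L/2$.
- $W^*$ has a symmetric $C^\infty$ density that is positive exactly on $(-L/2,L/2)$.
- $U$ has a smooth positive density on $(\underline u,\infty)$, with $\underline u$ large, and meets the moment bounds. As $J>1$, it suffices that its second and fourth central moments be close to those of a fair sign.
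- $\xi_0,\dots,\xi_I$ are standard normal variables conditioned to lie in $[-b,b]$.

For $a>0$, define two structures by
$$\begin{aligned}\theta^0:&\quad V_j=V_j^*-(\lambda+2\beta)a\xi_j,&&W=W^*,&&\text{no signals};\\ \theta^1:&\quad V_j=V_j^*-(\lambda+\beta)a\xi_j,&&W=W^*-Ka\xi_0/s,&&S_j=\xi_j.\end{aligned}$$
Let $\mathbf Q^*$ be the equilibrium output when $a=0$. By (2) and (4), the outputs in the two structures are
$$\mathbf Q^*+a\sum_j\xi_j\mathbf e_j\qquad\text{and}\qquad\mathbf Q^*+a\sum_j\xi_j\mathbf p_j+\frac as\xi_0\boldsymbol\iota.$$

If the $\xi$'s were not truncated, (7) would make the two laws of $(U,\mathbf Q)$ equal. Truncating one variable changes its law by $\Pr(|\mathcal N(0,1)|>b)$ in total variation. Each market uses $I$ such variables under $\theta^0$ and $I+1$ under $\theta^1$. The total variation distance between the two samples therefore satisfies
$$\mathrm{TV}\le(2I+1)\,T\,\Pr(|\mathcal N(0,1)|>b). \tag{A.3}$$
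This bound also holds when the $V_j^*$ are large constants, in which case $\theta^1$ has complete information. That case, with $b=5$, is the one used in Section 5.

Now take $b=2\sqrt{\log T}$, so that $\mathrm{TV}\le2(2I+1)/T$. Take $a=a_0/b$, where $a_0>0$ is fixed with $(\lambda+2\beta)a_0\le\delta$ and $Ka_0/s\le L/2$. Both structures are regular and lie in $\Theta$. Moreover,
$$r_{ij}(\theta^1)\ge\frac{(\lambda+\beta)^2a^2\operatorname{var}\xi_1}{L^2},\qquad\Delta(\theta^0)-\Delta(\theta^1)=I\omega(\lambda+2\beta)^2a^2\operatorname{var}\xi_1 .$$
Since $\operatorname{var}\xi_1\to1$, both quantities are at least a positive constant times $1/\log T$.

Finally, integrate the triangle inequality against the minimum of the two sample laws, as in Le Cam's two-point method. This gives
$$\sum_{h=0,1}\mathbb E_{\theta^h}|\tilde\Delta-\Delta(\theta^h)|\ge(1-\mathrm{TV})\,|\Delta(\theta^0)-\Delta(\theta^1)|,$$
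which completes the proof. ∎

### A.7 Proof of Proposition 1

The slopes agree, so the centered version of $\mathbf Q-U\boldsymbol\iota/K$ has the same law in both structures. In the structure with zero revealed shares, (3) is solved by $\mathbf e_j(\mu_j-V_j)/(\lambda+2\beta)$, so this law has bounded support.

Let $\mathbf Y_j$ denote the solutions of (3) in the other structure. They are independent summands of a bounded vector, so they are bounded. Write $\Phi_j(\mathbf t)=\mathbb Ee^{\mathbf t'\mathbf Y_j}$. Equating transforms gives
$$\phi_0(t^+)\prod_l\phi_l(t_l)=\tilde\phi_0(t^+)\prod_j\Phi_j(\mathbf t),\qquad\mathbf t\in\mathbb C^I,$$
where every factor is entire and equals 1 at the origin.

Suppose that $Y_{ij}$ is nondegenerate for some $i\ne j$. The function $x\mapsto\Phi_j(x\mathbf e_i)$ is entire of exponential type. If it had no zeros, Hadamard's factorization theorem would make it $e^{cx}$, and $Y_{ij}$ would be constant. So it has a zero $x_0$.

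Near $x_0\mathbf e_i$, the left side of the identity is a nonvanishing holomorphic function times powers of $t_i-x_0$ and $t^+-x_0$. Germs of holomorphic functions have unique factorization. Hence $\Phi_j$ is locally a nonvanishing function times $(t_i-x_0)^a(t^+-x_0)^b$, with integers $a,b\ge0$ and $a+b\ge1$.

It follows that $\ell_i(\nabla\Phi_j(x\mathbf e_i))/\Phi_j(x\mathbf e_i)$ has a pole at $x_0$ with residue $a(\lambda+2\beta)+bK>0$. But its numerator is $\mathbb E[\ell_i(\mathbf Y_j)e^{xY_{ij}}]$, which vanishes identically by (3). This is a contradiction.

Therefore $Y_{ij}=0$ for all $i\ne j$. Then $\ell_i(\mathbf Y_j)=\beta(\mu_j-V_j)/(\lambda+2\beta)$, and (3) gives $r_{ij}=0$. ∎
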